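# The trimmed mean and the limiting minimax risk in high-dimensional Kolmogorov neighbourhoods

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Asymmetry, high dimension, Kolmogorov neighbourhood, minimax variance, normal scale mixture, trimmed mean.

*AMS 2020 subject classifications:* Primary 62F35, 62C20; secondary 62G30, 62H12.

## ABSTRACT

A location vector in $\mathbb R^d$ is to be estimated from $n$ i.i.d. observations. Every one-dimensional projection of the error is known to lie within Kolmogorov distance $\epsilon\in(0,\frac12)$ of the standard normal. The loss is $n/d$ times the squared error, truncated at a large constant. For symmetric errors we show that, as $n,d\to\infty$, the minimax risk tends to the variance of the widest centred normal law in the neighbourhood. If $\log d=o(n)$, this limit is attained by a coordinatewise trimmed mean averaged over random coordinate systems. Trimming, which falls short of Huber's bound on the line, is then asymptotically minimax among all estimators. If $n$ and $d/n$ tend to infinity, a different estimator attains the same limit *without symmetry*. In both settings we find the limiting minimax risk for every distribution band that keeps medians bounded and has a normal scale mixture in its interior.

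## 1. INTRODUCTION AND SUMMARY

Let $X_i=\theta+\xi_i$, $i=1,\dots,n$, where $\theta\in\mathbb R^d$ and the $\xi_i$ are independent copies of a vector $\xi$ with unknown law $F$. Given real functions $G_-$ and $G_+$, consider the *band* of univariate distribution functions

$$\mathcal F=\{H\mid G_-(x)\le H(x)\le G_+(x),\ -\infty<x<\infty\}.$$

Let $\mathcal F^d$ consist of those $F$ for which $u'\xi$ has its distribution function in $\mathcal F$ for every unit vector $u$. Let $\mathcal F^d_{\rm sym}$ be the subclass in which $\xi$ and $-\xi$ have the same law. Neither class requires moments, independent coordinates or elliptical contours.

When $G_\pm=\Phi\pm\epsilon$, with $0<\epsilon<\frac12$, we write $\mathcal K^d_\epsilon$ and $\mathcal K^d_{\epsilon,\rm sym}$. Thus $\mathcal K^d_\epsilon$ is the ball about $N(0,I)$ in the halfspace version of the Kolmogorov metric (Donoho and Liu 1988).

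A *normal scale mixture* is a distribution function $H_S(x)=E\Phi(x/S)$, with $0<S<\infty$. We assume throughout:

**(A1)** $G_-(b_0)>\frac12$ for some $b_0$.

**(A2)** $G_-+r\le H_{S_0}\le G_+-r$ for some $r>0$ and some normal scale mixture $H_{S_0}$.

These hold for the Kolmogorov and Lévy bands $G_\pm(x)=G(x\pm\delta)\pm\epsilon$, with $\delta\ge0$ and $0<\epsilon<\frac12$, whenever $G$ is a normal scale mixture. Examples are the normal, Student, logistic and Laplace distributions. Define

$$J=\inf\{ES^{-2}\mid H_S\in\mathcal F\}.\tag{1.1}$$

This is a linear programme in the law of $S$, and we shall see that $0<J<\infty$.

Since the tails of $F$ can be arbitrarily heavy, we truncate the loss at an arbitrary fixed level $c>1/J$. The maximum risk and the minimax risk in a class $\mathcal P$ are

$$R_n(\hat\theta,\mathcal P)=\sup_{\theta\in\mathbb R^d,\,F\in\mathcal P}E\min\Big\{\frac nd|\hat\theta-\theta|^2,\ c\Big\},\qquad R_n(\mathcal P)=\inf_{\hat\theta}R_n(\hat\theta,\mathcal P).$$

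The infimum is over all estimators, including randomized ones.

For a unit vector $u$, let $F_{n,u}$ be the empirical distribution function of the $u'X_i$. The $\alpha$-trimmed mean in direction $u$ is

$$T(u)=\frac1{1-2\alpha}\int_\alpha^{1-\alpha}F_{n,u}^{-1}(s)\,ds.$$

Draw $N$ orthonormal bases $(u_{j1},\dots,u_{jd})$ uniformly, independently of each other and of the data. The average of the resulting coordinatewise trimmed means is

$$\hat\theta_N=\frac1N\sum_{j=1}^N\sum_{k=1}^dT(u_{jk})\,u_{jk}.\tag{1.2}$$

Finally, define $\sigma_\epsilon>1$, $z_\epsilon>0$ and $\alpha_\epsilon$ by

$$z_\epsilon^2=\frac{\log\sigma_\epsilon^2}{\sigma_\epsilon^2-1},\qquad \Phi(\sigma_\epsilon z_\epsilon)-\Phi(z_\epsilon)=\epsilon,\qquad \alpha_\epsilon=1-\Phi(z_\epsilon).\tag{1.3}$$

Then $N(0,\sigma_\epsilon^2)$ is the widest centred normal law within Kolmogorov distance $\epsilon$ of $\Phi$.

We prove three things.

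(1) Under (A1) and (A2), $R_n(\mathcal F^d_{\rm sym})\to1/J$ as $n,d\to\infty$, at any relative rates (Theorem 4.1). For the Kolmogorov neighbourhood of the normal, $1/J=\sigma_\epsilon^2$.

(2) In $\mathcal K^d_{\epsilon,\rm sym}$ this limit is attained by the trimmed mean (1.2) with $\alpha=\alpha_\epsilon$, provided that $N\to\infty$ and $\log(Nd)=o(n)$. Under the same conditions with $d\ge3$ fixed, its minimax efficiency among all estimators is at least $1-1/d$ when $n\to\infty$ and then $c\to\infty$ (Theorem 2.4).

(3) Under (A1) and (A2), if $n\to\infty$ and $d/n\to\infty$, then also $R_n(\mathcal F^d)\to1/J$. Asymmetry then costs nothing, although the band is fixed. The limit is attained by one estimator that does not depend on the band. If $d/(n\log n)\to\infty$, it is attained using only orthogonal projections and univariate medians (Theorem 3.3).

The background is as follows. For $d=1$ and symmetric errors, Huber (1964) showed that the minimax asymptotic variance is $I(F_0)^{-1}$, where $F_0$ minimizes Fisher information. For Kolmogorov neighbourhoods, $F_0$ was found by Huber (1964), Sacks and Ylvisaker (1972) and Wiens (1986). A trimmed mean attains Huber's bound in the normal gross-errors model (Jaeckel 1971). In Kolmogorov neighbourhoods no L-estimator does (Sacks and Ylvisaker 1972; Collins and Wiens 1989). Wiens, Wu and Zhou (1998) maximized the variance of the trimmed mean in $\mathcal K^1_{\epsilon,\rm sym}$, found that it exceeds the bound only slightly, and recommended the estimator for its simplicity. By (2), the excess vanishes as the dimension grows. Table 1 compares their values with ours.

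TABLE 1: Minimax and maximum variances per coordinate. The values for $d=1$ are from Wiens, Wu and Zhou (1998).

| $\epsilon$ | $I(F_0)^{-1}$, $d=1$ | Best trimmed mean, $d=1$ | Common limit $\sigma_\epsilon^2$, $d\to\infty$ | $\alpha_\epsilon$ |
|---|---|---|---|---|
| 0.025 | 1.32 | 1.34 | 1.23 | 0.17 |
| 0.05 | 1.66 | 1.71 | 1.51 | 0.18 |
| 0.1 | 2.61 | 2.75 | 2.31 | 0.21 |
| 0.2 | 6.98 | 7.50 | 5.80 | 0.27 |
| 0.3 | 23.3 | 25.0 | 18.0 | 0.34 |
| 0.4 | 144 | 151 | 102 | 0.42 |

The classical theory needs symmetry because bias otherwise overwhelms variance. The usual remedy, as in Jaeckel (1971), is to let the asymmetry shrink with $n$. Recent multivariate work allows fixed asymmetric contamination and obtains error bounds that are optimal, or nearly so, up to constant factors. See Chen, Gao and Ren (2018), Lugosi and Mendelson (2021), Minasyan and Zhivotovskiy (2023), Novikov, Steurer and Tiegel (2023) and, for the halfspace metric, Zhu, Jiao and Steinhardt (2020). Donoho and Montanari (2015) find exact minimax variances for high-dimensional regression, within the family of Huber estimates. To our knowledge, the exact constant for multivariate Kolmogorov neighbourhoods has not been found before, with or without symmetry.

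Two considerations guide the proofs.

(a) Most projections of a high-dimensional distribution tend to resemble normal scale mixtures (Diaconis and Freedman 1984). This suggests (1.1). The resemblance can fail in $\mathcal F^d$, for instance when outliers lie along a line. We therefore use inequalities that hold for every member of the class.

(b) When $d$ is much larger than $n$, the affine hull of the sample passes within squared distance about $d/(nJ)$ of $\theta$. The point of the hull nearest to $\theta$ can then be located, at negligible cost, from a small reserved subsample.

Several devices are borrowed. Averaging a univariate estimate over directions is the idea of the projection median (Durocher and Kirkpatrick 2009). Gaussian randomization of directions is used by Minasyan and Zhivotovskiy (2023), among others. The optimization over matrices in Lemma 3.2 is akin to the extraction of a core with bounded covariance by Steinhardt, Charikar and Valiant (2018). Repeated halving of the dimension appears in Lai, Rao and Vempala (2016).

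Some condition on $d/n$ is needed in (3). If $|\mu|=2\epsilon$, then $N(\pm\mu,I)\in\mathcal K^d_\epsilon$, so standard normal data can arise from either of $\theta=\pm\mu$. Hence $R_n(\mathcal K^d_\epsilon)\ge\frac12\min(4\epsilon^2n/d,\,c)$. We do not determine the asymmetric minimax risk when $d/n$ has a finite limit, nor the exact symmetric minimax risk for fixed $d\geq 2$.

## 2. THE LOWER BOUND AND THE MAXIMUM RISK OF THE TRIMMED MEAN

Replacing $S_0$ by $\max(S_0,s)$ for a small $s>0$, and halving $r$, we may assume that $ES_0^{-2}<\infty$. Thus $J<\infty$. The assumptions imply $b_0>0$. Since $\Phi$ is concave on $[0,\infty)$, every $H_S\in\mathcal F$ satisfies

$$G_-(x)\le E\Phi(x/S)\le\Phi\big(x\sqrt{ES^{-2}}\big),\qquad x>0.\tag{2.1}$$

Taking $x=b_0$ gives $J>0$.

For $\sigma>1$, the function $|\Phi(x)-\Phi(x/\sigma)|$ is greatest at $x=\pm\sigma z$, where $z^2=\log\sigma^2/(\sigma^2-1)<1$. Its maximum increases continuously from $0$ to $\frac12$ with $\sigma$. So (1.3) has a unique solution, with $z_\epsilon<1$ and $\epsilon<\alpha_\epsilon<\frac12$. For $G_\pm=\Phi\pm\epsilon$, (2.1) at $x=\sigma_\epsilon z_\epsilon$ gives $ES^{-2}\ge\sigma_\epsilon^{-2}$, and $S\equiv\sigma_\epsilon$ gives equality. Thus $1/J=\sigma_\epsilon^2$ in this case.

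**LEMMA 2.1.** *Let $H_S\in\mathcal F$, and let $S_1,\dots,S_n$ be independent copies of $S$, independent of a chi-squared variable $\chi^2_d$. Then*

$$R_n(\mathcal F^d_{\rm sym})\ge E\min\Big\{\frac{\chi_d^2/d}{n^{-1}\sum S_i^{-2}},\ c\Big\}.\tag{2.2}$$

*In particular, $\liminf R_n(\mathcal F^d_{\rm sym})\ge1/J$ as $n,d\to\infty$.*

*Proof.* Given $S_i$, let $\xi_i$ be $N(0,S_i^2I)$. This error law is in $\mathcal F^d_{\rm sym}$. Reveal the $S_i$, and give $\theta$ the prior $N(0,\tau^2I)$. The posterior is normal with covariance $(\sum S_i^{-2}+\tau^{-2})^{-1}I$. By the inequality of Anderson (1955), its mean minimizes the posterior risk. Letting $\tau\to\infty$ in the Bayes risk gives (2.2). If $ES^{-2}<\infty$, the right side tends to $\min(1/ES^{-2},c)$ by the law of large numbers. Now let $ES^{-2}$ approach $J$. □

Let $\nu$ be the uniform distribution on the unit sphere, and let $U$ be the absolute value of one coordinate of a vector with law $\nu$. Put $p=1-2\alpha$ and, for a given $b>0$,

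$$\rho(y)=d\,E\{U\min(yU,b)\}.$$

**LEMMA 2.2.** *Let $\theta=0$, $t>0$, and let $F$ be symmetric with $P(u'\xi>b)\le\alpha-t$ for every unit $u$. Let $\tilde T(u)$ be the $\alpha$-trimmed mean of the $u'\xi_i$ after they have been clipped to $[-b,b]$. Then for each $u$,*

$$P\{T(u)\ne\tilde T(u)\}\le2e^{-2nt^2},\qquad E\tilde T(u)^2\le\frac{b^2}{np^2}.\tag{2.3}$$

*Moreover, $\tilde\theta=d\int\tilde T(u)\,u\,d\nu(u)$ satisfies*

$$E|\tilde\theta|^2\le\frac{E\rho(|\xi|)^2}{np^2}.\tag{2.4}$$

*Proof.* Clipping leaves the trimmed mean unchanged unless more than $\alpha n$ of the values exceed $b$, or more than $\alpha n$ are below $-b$. Hoeffding's inequality gives the first part of (2.3).

For a bounded, odd, vector-valued function $h$ of the sample, let $D_ih$ be half the change in $h$ when $\xi_i$ is replaced by $-\xi_i$. Then

$$E|h|^2\le\sum_{i=1}^nE|D_ih|^2.\tag{2.5}$$

To see this, multiply the $\xi_i$ by independent random signs, which does not change their joint law. Given the $\xi_i$, the function $h$ has mean zero, and (2.5) is the Efron–Stein inequality for the signs (Boucheron, Lugosi and Massart 2013, Theorem 3.1).

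Increasing one of $n$ numbers by $a$ increases their order statistics by nonnegative amounts with sum $a$. No order statistic has weight above $1/(np)$ in the trimmed mean. Hence

$$|D_i\tilde T(u)|\le\frac{\min(|u'\xi_i|,b)}{np},$$

and (2.5) completes (2.3). For any unit vector $v$,

$$|v'D_i\tilde\theta|\le\frac d{np}\int|u'v|\min(|u'\xi_i|,b)\,d\nu(u)\le\frac{\rho(|\xi_i|)}{np}.$$

The last step is the rearrangement inequality. Under $\nu$, the variables $|u'v|$ and $|u'\xi_i|$ are distributed as $U$ and $|\xi_i|U$, and the expected product is greatest when they are similarly ordered. Taking the supremum over $v$ and using (2.5) gives (2.4). □

The bound (2.4) depends on $F$ only through the law of $|\xi|$. We next bound it over all admissible laws.

**LEMMA 2.3.** *Let $d\ge3$ and $p=2\Phi(z)-1$, with $0<z\le1$. If $P(|u'\xi|\le b)\ge p$ for every unit $u$, then*

$$\frac{E\rho(|\xi|)^2}{d\,p^2}\le\frac d{d-1}\cdot\frac{b^2}{z^2}.$$

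*Proof.* Let $W$ be the distribution function of $U$. Its density is $f(x)\propto(1-x^2)^{(d-3)/2}$ on $(0,1)$. Put $g(x)=d\,E\{U\min(U/x,1)\}$, a decreasing function, and let $Y=\min(b/|\xi|,1)$. Then

$$\rho(|\xi|)\le b\,g(Y),\qquad EW(Y)=\int P(|u'\xi|\le b)\,d\nu(u)\ge p.$$

For $0<x<1$ we have $g'(x)=-d\,x^{-2}\int_0^xy^2f(y)\,dy$, so that

$$\frac{(g^2)'(x)}{W'(x)}=-2d\cdot xg(x)\cdot\int_0^1s^2\Big(\frac{1-s^2x^2}{1-x^2}\Big)^{(d-3)/2}ds.$$

Both $xg(x)=d\,E\{U\min(U,x)\}$ and the integral are positive and nondecreasing in $x$. Thus $g^2\circ W^{-1}$ is concave and decreasing. By Jensen's inequality,

$$E\rho(|\xi|)^2\le b^2g(x_p)^2,\qquad\text{where }W(x_p)=p.\tag{2.6}$$

It remains to bound $g(x_p)$. Write $U^2=Z^2/(Z^2+\chi^2_{d-1})$, with $Z$ standard normal and independent of $\chi^2_{d-1}$. The concavity of $\Phi$ gives

$$p=P\Big(|Z|\le\frac{x_p\,\chi_{d-1}}{\sqrt{1-x_p^2}}\Big)\le2\Phi\Big(\frac{x_p\sqrt{d-1}}{\sqrt{1-x_p^2}}\Big)-1.$$

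Hence $x_p^2\ge z^2/(d-1+z^2)\ge z^2/d$, and so $(d-1)x_p^2\ge z^2-1/d$.

Since $E(U;U>y)=(1-y^2)^{(d-1)/2}EU$, we obtain

$$\frac{g(x_p)}{d\,EU}=\int_0^1(1-s^2x_p^2)^{(d-1)/2}ds\le\int_0^1e^{-z^2s^2/2}e^{s^2/(2d)}ds\le\sqrt{\frac\pi2}\,\frac pz\int_0^1e^{s^2/(2d)}ds.$$

The last step holds because one factor of the integrand decreases and the other increases. By convexity, the final integral is at most $1+\frac13(e^{1/(2d)}-1)\le1+1/\{3(2d-1)\}$. Its square is therefore at most $(d-\frac12)/(d-1)$.

Finally, $EU=\sqrt{2/\pi}/E\chi_d$. The inequality $\Gamma(x+1)/\Gamma(x+\frac12)>(x+\frac14)^{1/2}$ for $x\ge0$ (Watson 1959), at $x=(d-1)/2$, gives $(E\chi_d)^2\ge d-\frac12$. Together these yield $g(x_p)^2\le d^2p^2/\{(d-1)z^2\}$. □

Equality holds in (2.6) for the uniform law on the sphere of radius $b/x_p$. Like the worst case found by Wiens, Wu and Zhou on the line, this law has no mass near the origin.

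**THEOREM 2.4.** *Let $0<\epsilon<\frac12$, $\alpha=\alpha_\epsilon$ and $d\ge3$. For $0<t<\alpha-\epsilon$ put $b=\Phi^{-1}(1-\alpha+\epsilon+t)$. Then for all $n$ and $N$,*

$$R_n(\hat\theta_N,\mathcal K^d_{\epsilon,\rm sym})\le\frac d{d-1}\cdot\frac{b^2}{z_\epsilon^2}+\frac{b^2}{Np^2}+2cNd\,e^{-2nt^2}.\tag{2.7}$$

*Consequently, if $n,N\to\infty$ and $\log(Nd)=o(n)$, then*

$$E\min\Big(\frac{\sigma_\epsilon^2\chi_d^2}{d},c\Big)\le R_n(\mathcal K^d_{\epsilon,\rm sym})\le R_n(\hat\theta_N,\mathcal K^d_{\epsilon,\rm sym})\le\frac d{d-1}\,\sigma_\epsilon^2+o(1).\tag{2.8}$$

*If also $d\to\infty$, all members of (2.8) tend to $\sigma_\epsilon^2$. For fixed $d$, the first member tends to $\sigma_\epsilon^2$ as $c\to\infty$.*

*Proof.* The estimator is translation equivariant, so take $\theta=0$. Every $F$ in the class has $P(u'\xi>b)\le\alpha-t$, so Lemmas 2.2 and 2.3 apply.

Let $\tilde\theta_N$ be (1.2) with $\tilde T$ in place of $T$. By (2.3), it differs from $\hat\theta_N$ with probability at most $2Nd\,e^{-2nt^2}$. Given the data, it is an average of $N$ independent vectors, each with mean $\tilde\theta$ and mean squared length $d\int\tilde T^2d\nu$. Hence

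$$E|\tilde\theta_N|^2\le E|\tilde\theta|^2+\frac{d\,b^2}{Nnp^2}.$$

Now (2.4) and Lemma 2.3 give (2.7).

For the upper bound in (2.8), take $t^2=n^{-1}\log(Nd)$, so that $b\to\sigma_\epsilon z_\epsilon$. The lower bound is (2.2) with $S\equiv\sigma_\epsilon$. □

## 3. CONSTRUCTION OF MINIMAX ESTIMATORS WITHOUT SYMMETRY

We return to a general band. Put $\beta=1-G_-(b_0)<\frac12$. Applying (A1) to $u$ and to $-u$ shows that, throughout $\mathcal F^d$,

$$P(u'\xi>b_0)\le\beta,\qquad P(u'\xi<-b_0)\le\beta.\tag{3.1}$$

For $0<\eta<\frac12$ and a positive semidefinite matrix $M$, define the weight function

$$w_M(x)=\frac1{\eta+x'Mx}.$$

Let $J_\eta$ be the infimum of $Ew_M(\xi)$ over all $d$, all $F\in\mathcal F^d$, and all such $M$ with trace $1$ and largest eigenvalue at most $2\eta$.

**LEMMA 3.1.** $\liminf_{\eta\to0}J_\eta\ge J$.

*Proof.* Fix $d$, $F$ and $M$ as above. We may suppose that $Ew_M(\xi)\le J$. Write $\|\cdot\|$ for the supremum norm. Since $|y|\phi(y)\le\frac14$,

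$$|\Phi(e^sy)-\Phi(y)|\le|s|/4\qquad\text{for all }s,y.\tag{3.2}$$

Let $\zeta\sim N(0,M)$ be independent of $\xi$. Then $|\zeta|^2$ has mean $1$ and variance $2\operatorname{tr}M^2\le4\eta$. By Chebyshev's inequality there is a $t=t(\eta)$, depending only on $\eta$ and tending to zero with it, such that $P(|\log|\zeta||>t)\le t$.

Let $H$ and $\bar H$ be the distribution functions of $\zeta'\xi$ and $\zeta'\xi/|\zeta|$. Conditioning on $\zeta$ shows that $\bar H\in\mathcal F$. Conditioning on $\xi$ shows that $H$ is a mixture of the laws $N(0,\xi'M\xi)$, some possibly degenerate. To within $t$, the value $\bar H(x)$ lies between $H(e^{-t}x)$ and $H(e^tx)$. So (3.2) gives $\|H-\bar H\|\le2t$.

Now put $S^2=\eta+\xi'M\xi=1/w_M(\xi)$. Given $\xi$, (3.2) bounds the Kolmogorov distance between $N(0,\xi'M\xi)$ and $N(0,S^2)$ by

$$\min\big\{\tfrac12,\ -\tfrac18\log(1-\eta w_M(\xi))\big\}\le\eta w_M(\xi).$$

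Hence $\|H_S-\bar H\|\le\Delta:=2t+\eta J$.

By (A2), the normal scale mixture $(rH_S+\Delta H_{S_0})/(r+\Delta)$ lies in $\mathcal F$. Therefore

$$J\le Ew_M(\xi)+(\Delta/r)\,ES_0^{-2}.$$

The quantity $\Delta$ does not depend on $d$, $F$ or $M$, and it tends to zero with $\eta$. □

From now on $\eta$ is small enough that $J_\eta>0$. Under asymmetry a weighted mean is biased. The next proof chooses $M$, depending on $F$, so that the bias is bounded independently of $d$. The statistician need not know this $M$, because every weighted mean lies in the affine hull of the sample.

**LEMMA 3.2.** *Let $d\ge1/\eta$ and $F\in\mathcal F^d$, and let $A$ be the affine hull of $X_1,\dots,X_k$. There is an event $\Omega$ with $P(\Omega^c)\le1/(k\eta^3J_\eta)$ such that*

$$E\{\operatorname{dist}(\theta,A)^2;\ \Omega\}\le\frac1{(1-\eta)^3J_\eta}\Big(\frac dk+\frac1\eta\Big).\tag{3.3}$$

*Proof.* Consider $M=(1-\eta)I/d+\eta Q$, where $Q$ ranges over the compact convex set of positive semidefinite matrices of trace $1$. Choose $Q$ to minimize the continuous function $Ew_M(\xi)$. Write $w=w_M(\xi)$ and $\bar w=Ew$. The eigenvalues of $M$ are at most $2\eta$, so $\bar w\ge J_\eta$. Since $w\,\xi'M\xi\le1$,

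$$w^2|\xi|^2\le\frac{d\,w}{1-\eta},\qquad w^2\,\xi'Q\xi\le\frac w\eta.\tag{3.4}$$

For a unit vector $v$, replace $Q$ by $(1-s)Q+svv'$ and differentiate at $s=0$. Differentiation under the expectation is justified by (3.4) and $w\le1/\eta$, which hold for every $Q$. The derivative is nonnegative, so

$$E\{w^2(v'\xi)^2\}\le E\{w^2\xi'Q\xi\}\le\bar w/\eta.$$

As $v$ is arbitrary, $|E(w\xi)|^2\le\bar w/\eta$. With $w_i=w_M(\xi_i)$, this and (3.4) give

$$E\Big|\frac1k\sum_{i=1}^kw_i\xi_i\Big|^2\le\frac{E(w^2|\xi|^2)}k+|E(w\xi)|^2\le\frac{\bar w}{1-\eta}\Big(\frac dk+\frac1\eta\Big).$$

Let $\Omega=\{k^{-1}\sum w_i\ge(1-\eta)\bar w\}$. Since $Ew^2\le\bar w/\eta$, Chebyshev's inequality bounds $P(\Omega^c)$ as stated. The point $\sum w_iX_i/\sum w_i$ belongs to $A$ and differs from $\theta$ by $\sum w_i\xi_i/\sum w_i$. This proves (3.3). □

We now define two estimators. Put

$$\lambda=\min(n,d/n),\qquad m=\lceil n\lambda^{-1/4}\rceil,\qquad \ell=\lceil n\lambda^{-1/2}\rceil.$$

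When $\lambda\to\infty$ we have $m=o(n)$, $m\ge n^{3/4}$ and $\ell=o(m)$. Reserve the last $m$ observations, and let $A_0$ be the affine hull of the others.

*The estimator $\theta^*$.* By Gram–Schmidt orthogonalization, split the direction space of $A_0$ into at most $\sqrt\lambda+1$ orthogonal subspaces $V_j$, each of dimension at most $\ell$. Let $y_j$ be a measurably chosen minimizer, over $y\in V_j$, of

$$\sup_{u\in V_j,\,|u|=1}\Big|u'y-\operatorname*{med}_{i>n-m}u'X_i\Big|.\tag{3.5}$$

This is an unstandardized projection estimate in the sense of Tyler (1994). Let $\theta^*$ be the point of $A_0$ whose projection on each $V_j$ is $y_j$.

*The estimator $\theta^{**}$.* For $j=1,2,\dots$, as long as $\dim A_{j-1}>\log n$, take the next $k_j=\lfloor m/2^{j+1}\rfloor$ reserved observations. Project them orthogonally onto $A_{j-1}$, and let $A_j$ be the affine hull of their projections. These steps use at most $m/2$ observations. Project the last $\lceil m/2\rceil$ observations onto the final flat. Let $\theta^{**}$ be their coordinatewise median, in orthonormal coordinates determined by the earlier observations.

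Neither definition involves the band.

**THEOREM 3.3.** *Assume (A1) and (A2), and let $n\to\infty$ and $d/n\to\infty$. Then*

$$\lim R_n(\mathcal F^d_{\rm sym})=\lim R_n(\mathcal F^d)=\lim R_n(\theta^*,\mathcal F^d)=1/J.$$

*If $d/(n\log n)\to\infty$, then also $R_n(\theta^{**},\mathcal F^d)\to1/J$.*

*Proof.* By Lemma 2.1, only upper bounds are needed. All estimates below are uniform in $\theta$ and $F$. Since the loss is bounded, events whose probability tends to zero may be discarded.

Lemma 3.2 with $k=n-m$ shows that, after discarding such an event,

$$\frac nd\,E\operatorname{dist}(\theta,A_0)^2\le\frac{1+o(1)}{(1-\eta)^3J_\eta}.\tag{3.6}$$

Let $\theta_j$ denote the projection of $\theta$ on $A_j$. Any $\hat\theta\in A_0$ satisfies

$$|\hat\theta-\theta|^2=\operatorname{dist}(\theta,A_0)^2+|\hat\theta-\theta_0|^2.$$

It is enough to show that, off an event of probability $o(1)$, the last term has expectation $o(d/n)$. The theorem then follows from (3.6) and Lemma 3.1, on letting $\eta\to0$.

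Consider $\theta^*$, and condition on the first $n-m$ observations. The halfspaces of $V_j$ have Vapnik–Chervonenkis dimension at most $\ell+1$. The probability that their empirical frequencies in the reserved sample deviate anywhere by more than $\gamma$ from their probabilities is at most

$$8\Big(\frac{em}{\ell+1}\Big)^{\ell+1}e^{-m\gamma^2/32};$$

see Devroye, Györfi and Lugosi (1996, Chapters 12 and 13). Take $\gamma=(\frac12-\beta)/2$. Since $\ell=o(m)$ and $m\ge n^{3/4}$, the sum of these bounds over $j$ tends to zero.

Outside these events, (3.1) shows that every median in (3.5) is within $b_0$ of $u'\theta$. So (3.5) is at most $b_0$ at the projection of $\theta$ on $V_j$, and hence also at $y_j$. These two points are therefore within $2b_0$ of each other. Thus

$$|\theta^*-\theta_0|^2\le4b_0^2(\sqrt\lambda+1)=o(d/n).$$

Now consider $\theta^{**}$, and condition on the observations used before step $j$. If that step is performed, its projected observations form a location sample in $A_{j-1}$ with parameter $\theta_{j-1}$. Their error law lies in $\mathcal F^{d'}$, where $d'=\dim A_{j-1}>\log n$. For fixed $\eta$ and large $n$, Lemma 3.2 applies. Off an event of probability $O(1/k_j)$, it bounds the expectation of $|\theta_j-\theta_{j-1}|^2$ by $O(d'/k_j+1)$.

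For $j=1$ this bound is $O(n/m)=O(\lambda^{1/4})$. For $j\ge2$ we have $d'\le k_{j-1}-1\le2k_j$, so it is $O(1)$. There are at most $\log_2n$ steps. Each step performed has $k_j>\frac12\log n$, and $k_j\ge2k_{j+1}$. The exceptional probabilities therefore sum to $O(1/\log n)$.

The final flat has dimension at most $\log n$. By (3.1) and Hoeffding's inequality, with probability tending to one all the final medians have errors at most $b_0$. Since the flats are nested, the squared errors of the successive steps add. The expectation of $|\theta^{**}-\theta_0|^2$, off the exceptional events, is thus $O(\lambda^{1/4}+\log n)=o(d/n)$. □

## 4. THE MINIMAX RISK IN A GENERAL BAND UNDER SYMMETRY

For symmetric errors, no relation between $n$ and $d$ is needed.

**THEOREM 4.1.** *Under (A1) and (A2), $R_n(\mathcal F^d_{\rm sym})\to1/J$ whenever $\min(n,d)\to\infty$.*

*Proof.* Every subsequence has a further subsequence along which $d/n$ either tends to infinity or is bounded. By Theorem 3.3 and Lemma 2.1, it remains to prove the upper bound when $d=O(n)$.

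We use a weighted mean with weights centred at a pilot estimate. The pilot's error biases this mean. We capture nearly all of the bias in a subspace of fixed dimension, by Maurey's sampling argument (Pisier 1981), and estimate again in that subspace.

Fix a small $\eta$, an integer $q\geq1$ and $\alpha\in(\beta,\frac12)$. Split the sample into parts $I_1,I_2,I_3,I_4$, of sizes

$$m=\lceil\eta n\rceil,\qquad k=n-2m-q,\qquad q,\qquad m.$$

Let $C=b_0^2/(1-2\alpha)^2$. By (2.3) and (3.1), a coordinatewise $\alpha$-trimmed mean of $m$ observations in $d'\le d$ orthonormal coordinates has mean squared error at most $Cd'/m$, after an event of probability at most $2d\,e^{-2m(\alpha-\beta)^2}=o(1)$ is discarded.

Let $y$ be this estimate of $\theta$, computed from $I_1$, and put $e=y-\theta$. By Markov's inequality,

$$|e|^2\le\frac{Cd}{\eta^2n}\tag{4.1}$$

except with probability $\eta+o(1)$. Condition on $I_1$, and suppose that (4.1) holds.

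Put $w(x)=1/(\eta+|x|^2/d)$ and $\bar w=Ew(\xi)$. For large $d$ we have $\bar w\ge J_\eta$. Define

$$\hat w=\frac1k\sum_{I_2}w(X_i-y),\qquad \bar X=\frac1{k\hat w}\sum_{I_2}w(X_i-y)X_i,\qquad V=\operatorname{span}\{X_i-y\mid i\in I_3\}.$$

Our estimator $\hat\theta$ is the point of $\bar X+V$ whose coordinates in an orthonormal basis of $V$ are the trimmed means computed from $I_4$. Its squared error is $\operatorname{dist}(\theta,\bar X+V)^2$ plus the squared error in $V$. The latter contributes at most $Cq/m=o(d/n)$, off an event of probability $o(1)$.

To bound the distance, put $a(x)=w(x-e)-w(x)$. For large $n$, (4.1) gives $|e|\le\sqrt d$. The gradient of $v\mapsto1/(\eta+|v|^2)$ has length at most $C_\eta/(2+|v|)$, where $C_\eta$ depends only on $\eta$. The mean value theorem then gives

$$|a(x)|\,(\sqrt d+|x|)\le C_\eta|e|.\tag{4.2}$$

Since $\xi_i-e\in V$ for $i\in I_3$,

$$\operatorname{dist}(\theta,\bar X+V)\le\frac{|Z_1+Z_2|}{\hat w},$$

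where

$$Z_1=\frac1k\sum_{I_2}w(\xi_i)\xi_i,\qquad Z_2=\frac1k\sum_{I_2}a(\xi_i)\xi_i-\frac1q\sum_{I_3}a(\xi_i)(\xi_i-e).$$

By symmetry $EZ_1=0$. Since $w(x)^2|x|^2\le d\,w(x)$, it follows that $E|Z_1|^2\le d\bar w/k$. The two averages of $a(\xi_i)\xi_i$ in $Z_2$ have the same expectation, so (4.2) gives

$$(E|Z_2|^2)^{1/2}\le C_\eta|e|\Big(\frac1{\sqrt k}+\frac1{\sqrt q}+\frac{|e|}{\sqrt d}\Big).$$

Finally, $w\le1/\eta$, and $|a|=O(n^{-1/2})$ by (4.1) and (4.2). Hence $\hat w\ge(1-\eta)\bar w$ with probability tending to one, uniformly in $F$.

Combining these bounds by Minkowski's inequality,

$$\limsup R_n(\hat\theta,\mathcal F^d_{\rm sym})\le c\eta+\frac1{(1-\eta)^2}\left\{\frac1{\sqrt{(1-2\eta)J_\eta}}+\frac{C_\eta\sqrt C}{\eta J_\eta\sqrt q}\right\}^2.$$

The right side also bounds $\limsup R_n(\mathcal F^d_{\rm sym})$. Let $q\to\infty$, then let $\eta\to0$ and apply Lemma 3.1. □
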